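# Reaching the Bayes-Optimal Accuracy in the Stochastic Block Model under Node Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-community stochastic block model after an adversary has rewritten all edges at a $\mu$ fraction of the vertices. Ding, d'Orsi, Hua and Steurer showed that weak recovery remains possible in polynomial time above the Kesten–Stigum threshold, for a fraction $\mu$ independent of the degree. We raise this guarantee from some positive overlap to the Bayes-optimal overlap, up to a loss that vanishes with $\mu$ uniformly over all degrees.

For diverging degree and real-valued estimators we determine the order of the loss: it is $\Theta(\sqrt\mu)$. The upper bound is attained in polynomial time, and the lower bound is information-theoretic.

The upper bound transfers the behavior of all approximate executions of an iterative algorithm from a Gaussian matrix to the graph. The lower bound uses an adversary whose output is distributed as an uncorrupted graph.

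## 1 Introduction

In community detection one observes a graph and tries to infer a hidden partition of its vertices. We work with the following standard model.

**Definition 1.1 (Two-community stochastic block model).** Given $\epsilon\in(0,1)$, $d>1$ and labels $x^*\in\{\pm1\}^n$, a graph $G^0\sim\mathsf{SBM}_{d,\epsilon}(x^*)$ contains each pair $ij$ independently with probability $(1+\epsilon x_i^*x_j^*)d/n$. The labels are *balanced* if $\sum_i x_i^*=0$.

**Definition 1.2 (Overlap).** The overlap of $u\in\mathbb R^n$ with $x^*$ is $\mathrm{ov}(u,x^*)=|\langle u,x^*\rangle|/(\|u\|\,\|x^*\|)$, with $\mathrm{ov}(0,x^*)=0$.

An expected overlap bounded away from zero is called *weak recovery*. It is possible exactly above the *Kesten–Stigum (KS) threshold* $\epsilon^2d=1$ [Mas14, MNS15, MNS18]. Throughout,
$$\delta=\epsilon^2d-1>0\ \text{ is fixed},\qquad \lambda=\sqrt{1+\delta},$$
and $d$ is either constant or diverging with $d=o(n)$. The following adversary was studied in the block model by Liu and Moitra [LM22].

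**Definition 1.3 (Node corruption).** A graph $G$ is a *$\mu$-corruption* of $G^0$ if some set of at most $\mu n$ vertices meets every pair on which the two graphs differ. The adversary sees $G^0$ and $x^*$.

The main theorem of Ding, d'Orsi, Hua and Steurer [DdHS23] gives weak recovery in polynomial time when $\mu\le\mu_\delta$, where $\mu_\delta$ does not depend on $d$. This independence separates node corruptions from edge corruptions. The corrupted vertices carry about $\mu dn$ edges, while $O(n\sqrt d)$ freely placed edge changes already erase the signal.

That theorem does not say how much accuracy survives. We show that almost all of it does, and we quantify the loss.

### 1.1 Results

Let $\mathrm{OPT}_d$ be the limit, as $n\to\infty$, of the best expected overlap of a $\{\pm1\}^n$-valued estimator. Here the labels are uniformly random, the graph is uncorrupted, and running time is unrestricted.

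**Theorem 1.4 (Optimal accuracy at every degree).** For all $\delta,\xi>0$ there is $\mu_0=\mu_0(\delta,\xi)>0$ with the following property. For all $d,\epsilon$ with $\epsilon^2d=1+\delta$ there is a polynomial-time algorithm which, given a $\mu_0$-corruption of $G^0\sim\mathsf{SBM}_{d,\epsilon}(x^*)$ with $x^*$ balanced, returns $\hat x\in\{\pm1\}^n$ such that
$$\mathbb E\,\mathrm{ov}(\hat x,x^*)\ge \mathrm{OPT}_d-\xi-o(1).$$

Since $\mathrm{OPT}_d\ge\delta/(1+\delta)$ for all $d$ (Appendix C), this contains the main theorem of [DdHS23].

For large degree we obtain rates. Let $Z\sim N(0,1)$, let $\gamma$ be the unique positive solution of $\gamma=\lambda^2\,\mathbb E\tanh(\gamma+\sqrt\gamma Z)$, and put
$$U=\tanh(\gamma+\sqrt\gamma Z),\qquad q=\mathbb E\,U,\qquad \Psi=\mathbb E\,\mathrm{sign}(U).$$
For diverging degree and no corruption, the best overlap is $\sqrt q$ for real vectors and $\Psi$ for sign vectors (Appendix D).

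**Theorem 1.5 (Rate).** For every $\delta>0$ there is $C$ such that the following holds for every constant $\mu\in(0,1)$, every $d$ with $\mu^{-7}\le d=o(n)$, and every $x^*\in\{\pm1\}^n$. Given a $\mu$-corruption of $G^0\sim\mathsf{SBM}_{d,\epsilon}(x^*)$, a polynomial-time algorithm returns $\hat m\in[-1,1]^n$ and $\hat x\in\{\pm1\}^n$ such that, with probability $1-o(1)$,
$$\mathrm{ov}(\hat m,x^*)\ge\sqrt q-C\sqrt\mu,\qquad \mathrm{ov}(\hat x,x^*)\ge\Psi-C\mu^{2/5}.$$

One might expect $\mu n$ bad vertices to cost only $O(\mu)$. In fact a single adversary makes every nontrivial estimator lose order $\sqrt\mu$.

**Theorem 1.6 (Lower bound).** For all $\delta,a>0$ there is $c>0$ such that the following holds for every constant $\mu\in(0,c]$, for $\mu^{-3}\le d=o(n)$, and for $n$ large. Let $x^*$ be uniform on $\{\pm1\}^n$. There is a randomized $\mu$-corruption $G$ of $G^0\sim\mathsf{SBM}_{d,\epsilon}(x^*)$ such that every estimator $\hat x$ with values in $\mathbb R^n$ satisfies
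$$\mathbb E\,\mathrm{ov}(\hat x(G),x^*)^2\le(1-c\sqrt\mu)\,\max\{\mathbb E\,\mathrm{ov}(\hat x(G^0),x^*)^2,\ a\}.$$

**Corollary 1.7 (Proved in Appendix D).** Let $d\to\infty$ with $d=o(n)$, and let $\mu>0$ be a constant that is small in terms of $\delta$. For uniform or uniform balanced labels, the best expected overlap that can be guaranteed under $\mu$-corruptions is
$$\sqrt q-\Theta_\delta(\sqrt\mu),$$
and this order of loss is attained in polynomial time. For sign vectors it lies between $\Psi-O_\delta(\mu^{2/5})$ and $\Psi-\Omega_\delta(\sqrt\mu)$.

We do not close the gap between the exponents $2/5$ and $1/2$ for sign vectors. We also give no rate for $\mu\to0$ at a fixed degree.

## 2 Related previous work

**Edge corruptions.** Robust weak recovery at the KS threshold was obtained in [MS16] for large degree and in [DdNS22, MRW24] for constant degree. Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHM+26] reach overlap $\mathrm{OPT}_d-\xi$ for constant $d$ under $\eta n$ edge changes, where $\eta$ depends on $d$. With the pruning of [DdHS23] this handles node corruptions, but only for a fraction that tends to zero as $d$ grows. We use their theorem for a bounded range of degrees in Theorem 1.4. Theorems 1.5 and 1.6 do not rely on it.

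**Node corruptions.** The algorithms of [LM22, DHL+25] attain the optimal error exponent as $\epsilon^2d\to\infty$, plus an error linear in $\mu$. They need $\epsilon^2d$ to be large, and they do not guarantee the Bayes error at a fixed $\delta$. For this reason their bounds are consistent with Theorem 1.6.

**Robust message passing.** Ivkov and Schramm [IS25, IS26] make approximate message passing (AMP) robust to the corruption of a $\mu n\times\mu n$ principal minor of a dense random matrix. Their second paper covers Gaussian $\mathbb Z_2$ synchronization. Its output is within $\tilde O(\sqrt\mu)$ of the $T$-th AMP iterate, with hidden factors exponential in $T$. Our algorithm follows their outline of spectral cleaning, robust initialization and message passing. We treat graphs and corrupted rows, and our error does not grow with the number of iterations.

## 3 Techniques

**Bounded vectors hardly see the corruption.** A spectral filter, as in [AJK+22, IS25], deletes $O(\mu n)$ vertices and leaves a matrix of bounded norm. Multiplying a bounded vector by this matrix and applying a bounded Lipschitz function then has error $O(\sqrt\mu)$, as in [IS26]. The corrupted algorithm is thus an *approximate run* on the clean graph, with adversarial errors in each step.

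**Errors do not accumulate.** Celentano, Fan and Mei [CFM23] proved that the Thouless–Anderson–Palmer (TAP) free energy of the Gaussian model is strongly convex near the Bayes estimate. Like them, we run a few AMP steps and then switch to a gradient method. Convexity keeps the total error at $O(\sqrt\mu)$.

**From the Gaussian model to the graph.** We need no convexity statement for the graph. The existence of a bad approximate run is a min–max problem whose objective is affine in the matrix. The Lindeberg method [Cha06] was applied to block models in [MS16, DAM17]. We use it to show that such min–max problems have nearly the same value in both models. This controls all adversarial errors at once.

**Moving the labels instead of the graph.** For the lower bound we start from the observed graph, drawn as a clean sample with decoy labels $y$. A random set $B$ of about $\mu n/2$ vertices contributes order $\sqrt\mu$ to the local field of each vertex. We obtain the true labels by flipping some vertices at which this contribution agrees with $y$. The flips must preserve the posterior given the graph outside $B$. To arrange this we make the posterior a product measure by conditioning on a Gaussian vector. This is the Hubbard–Stratonovich transformation, in the form used in [BB19].

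## 4 Preliminaries and notations

**Notation.** We use the normalized norms $|u|_1=\frac1n\sum_i|u_i|$ and $|u|_2=\|u\|/\sqrt n$. The *cube* is $[-1,1]^n$, and $\mathrm{clip}$ is the projection onto $[-1,1]$. Scalar functions act entrywise. For a matrix, $\|M\|$ is the operator norm and $M_S$ keeps only the entries in $S\times S$. The constants $C,c>0$ depend only on $\delta$ unless stated otherwise. "Whp" means with probability $1-o(1)$.

We measure an estimate $m$ in the cube by the Wasserstein distance
$$\mathcal W(m)=\min_{\sigma=\pm1}W_2\big(\text{empirical law of }(\sigma x_i^*m_i)_{i\le n},\ \text{law of }U\big).$$
This function is even and $1$-Lipschitz for $|\cdot|_2$. The density of $N(\gamma,\gamma)$ satisfies $p(-h)=e^{-2h}p(h)$, so $\mathbb E f(U)=\mathbb E\,Uf(U)$ for odd $f$. In particular $\mathbb E\,U^2=q$ and $\mathbb E|U|=\Psi$.

**The block model.** Let $A^0$ be the adjacency matrix of $G^0$, and let
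$$Y^0=d^{-1/2}\big(A^0-\tfrac dn(\mathbf 1\mathbf 1^\top-\mathrm{Id})\big).$$
Define $Y$ from $G$ in the same way.

**Fact 4.1.** A uniform vector and a uniform balanced vector can be coupled to differ whp in $o(n)$ coordinates, by flipping a random subset of the majority. The two graphs can then be coupled to agree away from these vertices, and all overlaps change by $o(1)$.

**Lemma 4.2 (Proved in Appendix F).** There is $K_0=K_0(\delta)\ge\lambda+3$ such that the following holds whp for any fixed labels and any fixed $V\subseteq[n]$. Let $V'$ be the set of vertices of $V$ with at most $40d$ neighbors in $V$. Then $|V\setminus V'|\le n/(20d)$ and $\|Y^0_{V'}\|\le K_0$. The absolute values of the entries of $Y^0_V-Y^0_{V'}$ sum to at most $5n/\sqrt d$.

For $V=[n]$ we write $\bar Y=Y^0_{V'}$.

**The Gaussian model.** Let $Y^{\mathrm g}=\frac\lambda n x^*x^{*\top}+W$, where $W$ is symmetric with independent entries $N(0,1/n)$ above the diagonal and $N(0,2/n)$ on it. The next four results are stated for uniform $x^*$.

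**Fact 4.3 ([CDF09]).** In probability, the largest eigenvalue of $Y^{\mathrm g}$ tends to $\lambda_\star=\lambda+1/\lambda>2$, the second largest to $2$, and the smallest to $-2$.

**Fact 4.4 (State evolution [MV21]; see [FVRS22, Section 3.2]).** Let $v$ be the top eigenvector of $Y^{\mathrm g}$, with $|v|_2=1$ and $\langle v,x^*\rangle\ge0$. Set $h^0=\lambda\sqrt\delta\,v$, $m^{-1}=h^0/\lambda^2$, and
$$m^k=\tanh h^k,\qquad h^{k+1}=\lambda Y^{\mathrm g}m^k-\lambda^2(1-|m^k|_2^2)\,m^{k-1}.$$
For fixed $k\ge0$, the empirical law of $(x_i^*h_i^k)_i$ converges to $N(\gamma_k,\gamma_k)$ in $W_2$, in probability. Here $\gamma_0=\delta$ and $\gamma_{k+1}=\lambda^2q_k$, with $q_k=\mathbb E\tanh(\gamma_k+\sqrt{\gamma_k}Z)$. Moreover $\gamma_k\to\gamma$.

**Fact 4.5 ([DAM17]).** Let $\hat X$ be the posterior mean of $x^*x^{*\top}$, given either $Y^{\mathrm g}$, or $G^0$ with $d\to\infty$ and $d=o(n)$. Then $n^{-2}\,\mathbb E\|x^*x^{*\top}-\hat X\|_F^2\to1-q^2$. Equivalently, $n^{-2}\,\mathbb E\|\hat X\|_F^2\to q^2$.

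The TAP free energy on $(-1,1)^n$ is, up to scaling by $n$ and an additive constant,
$$\mathcal F(m)=f(m)+\sum_i\int_0^{m_i}\operatorname{artanh}(s)\,ds,\qquad f(m)=-\frac\lambda2\,m^\top Y^{\mathrm g}m-\frac{n\lambda^2}4(1-|m|_2^2)^2 .$$

**Fact 4.6 ([CFM23, Theorem 2.1]).** For every $\lambda>1$ there are $r,t>0$ such that the following holds whp for each fixed $\iota>0$. The function $\mathcal F$ has a critical point $m_\star$ with $n^{-2}\|m_\star m_\star^\top-\hat X\|_F^2<\iota$. Moreover $\nabla^2\mathcal F(m)\succeq t\,\mathrm{Id}$ for all $m\in(-1,1)^n$ with $|m-m_\star|_2\le r$.

**Lindeberg replacement.** Let $F$ be a function of independent variables, and replace one variable by another of the same mean. By Taylor's theorem, $\mathbb EF$ changes by at most $\|\partial^2F\|_\infty$ times the difference of the variances, plus $\|\partial^3F\|_\infty$ times the sum of the two third absolute central moments.

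## 5 Reaching the optimal accuracy for large degree

The following theorem implies Theorem 1.5 after the rounding in Appendix B.

**Theorem 5.1.** Under the assumptions of Theorem 1.5, Algorithm 5.2 returns $\hat m$ with $\mathcal W(\hat m)\le C\sqrt\mu$ whp.

Since $\mathcal W\le2$, we may assume that $\mu$ is small in terms of $\delta$. The constants $\kappa,k,\ell,L_0$ below depend only on $\delta$ and are chosen in Lemmas 5.4 and 5.6. Put
$$\mathcal E_M(u)=\tfrac1n u^\top Mu-(\lambda_\star-\kappa)|u|_2^2 .$$
A vector $u\ne0$ determines the starting values
$$m^0=\tanh\big(\lambda\sqrt\delta\,u/|u|_2\big),\qquad m^{-1}=\lambda^{-1}\sqrt\delta\,u/|u|_2. \tag{5.1}$$
Let $\eta=1/(2\lambda K_0+6\lambda^2)$, and let $\mathrm{prox}:\mathbb R\to(-1,1)$ be the inverse of $s\mapsto s+\eta\operatorname{artanh}s$. Define
$$\Phi_s(z,m,m')=\begin{cases}\tanh\big(\lambda z-\lambda^2(1-|m|_2^2)m'\big)&\text{if }s<k,\\ \mathrm{prox}\big(m+\eta\lambda z-\eta\lambda^2(1-|m|_2^2)m\big)&\text{if }s\ge k.\end{cases}$$
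The $i$-th coordinate of $\Phi_s$ lies in $[-1,1]$. It depends on $z$ only through $z_i$ and is $\lambda$-Lipschitz in $z_i$.

> **Algorithm 5.2.** **Input:** the corrupted graph $G$ and the parameters $d,\epsilon,\mu$.
>
> 1. Set $S=[n]$. While $\|Y_S\|>4K_0$, take a unit eigenvector $v$ of $Y_S$ whose eigenvalue has largest modulus, and delete one vertex $i$ from $S$, chosen with probability $v_i^2$. Call the final matrix $\hat Y$.
> 2. Maximize $\langle\hat Y-(\lambda_\star-\kappa)\mathrm{Id},X\rangle$ over $X\succeq0$ with $X_{ii}\le1$ for all $i$. Draw $n$ samples $g\sim N(0,X)$. Among the vectors $\mathrm{clip}(g/L_0)$, let $u$ maximize $\mathcal E_{\hat Y}$.
> 3. Starting from (5.1), set $m^{s+1}=\Phi_s(\hat Ym^s,m^s,m^{s-1})$ for $0\le s<T$, where $T=k+\ell\lceil\log_2(1/\mu)\rceil$.
> 4. Return $\hat m=m^T$.

The algorithm runs in polynomial time. We ignore numerical precision, since the analysis tolerates $o(1)$ errors.

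### 5.1 Proof of correctness

We first compare $\hat Y$ with the clean pruned matrix $\bar Y$.

**Lemma 5.3.** Whp, for all $m$ in the cube and all $m'$ and $s$,
$$|\mathcal E_{\hat Y}(m)-\mathcal E_{\bar Y}(m)|\le C_1\sqrt\mu,\qquad |\Phi_s(\hat Ym,m,m')-\Phi_s(\bar Ym,m,m')|_2\le C_1\sqrt\mu,$$
where $C_1$ depends only on $\delta$.

*Proof.* Let $B_0$ consist of the corrupted vertices and the vertices of degree above $40d$ in $G^0$. By Lemma 4.2, $|B_0|\le2\mu n$.

Consider a round of step 1 with eigenvalue $\Lambda$. Let $v'$ be the restriction of $v$ to $B_0$, and let $b=\|v'\|^2$. The vector $v-v'$ is supported on $S\setminus B_0$, where $Y$ agrees with $\bar Y$. Hence
$$K_0\ge|(v-v')^\top Y_S(v-v')|=|\Lambda(1-2b)+v'^\top Y_Sv'|\ge|\Lambda|(1-3b).$$
As $|\Lambda|>4K_0$, we get $b>1/4$. So each round deletes a vertex of $B_0$ with conditional probability at least $1/4$. By a Chernoff bound, whp there are at most $16\mu n$ rounds.

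Let $E$ be the union of $B_0$ and the deleted vertices, so that $|E|\le18\mu n$. The matrix $N=\hat Y-\bar Y$ has norm at most $5K_0$ and vanishes on $E^c\times E^c$. Therefore
$$m^\top Nm=m_E^\top Nm+m_{E^c}^\top Nm_E,\qquad (Nm)_{E^c}=(Nm_E)_{E^c}.$$
Since $|m_E|_2\le\sqrt{18\mu}$, the first identity gives the first claim. The second identity handles the coordinates outside $E$ in the second claim. Each coordinate in $E$ changes by at most $2$. ∎

For a matrix $M$, a *$\rho$-run of length $T$* is a sequence $u,m^0,\dots,m^T$ in the cube such that $\mathcal E_M(u)>0$, the relations (5.1) hold, and
$$|m^{s+1}-\Phi_s(Mm^s,m^s,m^{s-1})|_2\le\rho\qquad(0\le s<T).$$
In the Gaussian model every such run succeeds.

**Lemma 5.4 (Proof deferred to Appendix E).** There are $\kappa,k,\ell,\rho_0$, depending only on $\delta$, with the following property. For fixed $\rho\in(0,\rho_0]$, fixed $N$ and any $x^*$, whp every $\rho$-run for $Y^{\mathrm g}$ of length $T=k+N\ell$ satisfies $\mathcal W(m^T)\le C(\rho+2^{-N})$.

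The next lemma carries such statements over to the graph. A *transcript of length $T$* is a sequence $\pi=(u_s,z_s)_{s=1}^T$ with each $u_s$ in the cube and $|z_s|_2\le K_0$. Its *defect* for $M$ is $\max_s|Mu_s-z_s|_1$. For a set $\Pi$ of transcripts, let $V_\Pi(M)$ be the infimum of the defects over $\Pi$.

**Lemma 5.5 (Transfer).** Fix $T$. Let $\Pi$ be a nonempty set of transcripts of length $T$, which may depend on $x^*$ but is otherwise deterministic. Then whp
$$|V_\Pi(\bar Y)-V_\Pi(Y^{\mathrm g})|\le CT\mu^{7/6}\log(1/\mu).$$

*Proof.* *Discretization.* Round all entries of all transcripts toward zero to multiples of $\mu^2$, and call the resulting set $\Pi'$. Both matrices have norm at most $K_0$ whp, so both values change by at most $C\mu^2$. There are at most $(C\mu^{-2})^n$ integer vectors with $\ell_1$-norm at most $K_0\mu^{-2}n$. Thus $\log|\Pi'|\le CTn\log(1/\mu)$.

By Lemma 4.2 we may replace $\bar Y$ by $Y^0$ at a cost of $5/\sqrt d$. We may also set the diagonal of $Y^{\mathrm g}$ to zero at a cost of $o(1)$.

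*Smoothing.* For $s\le T$ and $y\in\{\pm1\}^n$, let $H_{\pi,s,y}(M)=\frac1n\langle y,Mu_s-z_s\rangle$. Then $V_{\Pi'}=\min_\pi\max_{s,y}H_{\pi,s,y}$. With $\beta=\mu^{-7/6}$, define
$$L_\pi=\log\sum_{s,y}e^{\beta nH_{\pi,s,y}},\qquad F=-\frac1{\beta n}\log\sum_{\pi\in\Pi'}e^{-L_\pi}.$$
Then
$$|F-V_{\Pi'}|\le\frac{\log|\Pi'|+\log(T2^n)}{\beta n}\le CT\mu^{7/6}\log(1/\mu).$$

Let $\partial$ be the derivative in one variable $M_{ij}=M_{ji}$. Each $H_{\pi,s,y}$ is affine in this variable, with slope at most $2/n$ in absolute value. So for $r\le3$, $\partial^rL_\pi$ is the $r$-th cumulant of a variable bounded by $2\beta$, and $|\partial^rL_\pi|\le C\beta^r$. The $r$-th derivative of $\log\sum_\pi e^{-L_\pi}$ is a sum of $O(1)$ terms. Each is a product of Gibbs averages of products of such derivatives, of total order $r$. Therefore
$$|\partial^rF|\le C\beta^{r-1}/n\qquad(r=1,2,3).$$

*Replacement.* The entries $Y^0_{ij}$ and $Y^{\mathrm g}_{ij}$ both have mean $\lambda x_i^*x_j^*/n$. Their variances differ by at most $(\epsilon+4d/n)/n$, and their third absolute central moments are at most $2/(n\sqrt d)$. Replacing the entries one at a time, and using $d\ge\mu^{-7}$, gives
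$$|\mathbb EF(Y^0)-\mathbb EF(Y^{\mathrm g})|\le C\beta(\epsilon+d/n)+C\beta^2/\sqrt d\le C\mu^{7/6}+o(1).$$
Finally, the Efron–Stein inequality gives $\operatorname{Var}F\le n^2\cdot(C/n)^2\cdot(2/n)=O(1/n)$ in both models. ∎

We use the transfer twice. The first use produces a starting vector.

**Lemma 5.6.** There are $L_0,c_2>0$, depending only on $\delta$, such that whp step 2 finds $u$ with $\mathcal E_{\bar Y}(u)\ge c_2$.

*Proof.* The eigenvector $v$ of Fact 4.4 has $\mathcal E_{Y^{\mathrm g}}(v)=\kappa+o(1)$ whp. The empirical law of $(x_i^*v_i)_i$ converges in $W_2$. So truncating the entries of $v$ at a large constant lowers $\mathcal E_{Y^{\mathrm g}}$ by at most $\kappa/2$. After rescaling, whp some vector in the cube has $\mathcal E_{Y^{\mathrm g}}\ge2c_1$, for a constant $c_1>0$.

Let $\Pi$ be the set of transcripts $(u',z)$ with $\frac1n\langle u',z\rangle-(\lambda_\star-\kappa)|u'|_2^2\ge2c_1$. Then $V_\Pi(Y^{\mathrm g})=0$, so $V_\Pi(\bar Y)<\mu$ by Lemma 5.5. By Lemma 5.3, some $u'$ in the cube satisfies
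$$\mathcal E_{\hat Y}(u')\ge2c_1-\mu-C_1\sqrt\mu\ge c_1 .$$

The matrix $u'u'^\top$ is feasible in step 2, so a sample $g$ has $\mathbb E\,\mathcal E_{\hat Y}(g)\ge c_1$. Put $g'=L_0\,\mathrm{clip}(g/L_0)$. Then
$$\mathbb E|g-g'|_2^2\le3/L_0^2,\qquad |\mathcal E_{\hat Y}(g)-\mathcal E_{\hat Y}(g')|\le C|g-g'|_2\,|g|_2 .$$
For large $L_0$ it follows that $\mathbb E\,\mathcal E_{\hat Y}(g'/L_0)\ge c_1/(2L_0^2)=:4c_2$. Since $\mathcal E_{\hat Y}\le C$ on the cube, each sample reaches $2c_2$ with constant probability, and whp one of them does. Lemma 5.3 finishes the proof. ∎

The second use excludes bad runs.

*Proof of Theorem 5.1.* Let $\Pi$ be the set of transcripts $(u,z),(m^0,z^0),\dots,(m^T,z^T)$ such that:

1. $\frac1n\langle u,z\rangle-(\lambda_\star-\kappa)|u|_2^2\ge c_2$, and (5.1) holds;
2. $|m^{s+1}-\Phi_s(z^s,m^s,m^{s-1})|_2\le C_1\sqrt\mu$ for $0\le s<T$;
3. $\mathcal W(m^T)>C_2\sqrt\mu$, where $C_2$ is chosen below.

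Because $\Phi_s$ takes values in the cube,
$$|\Phi_s(z,m,m')-\Phi_s(z',m,m')|_2^2\le2\lambda|z-z'|_1.$$
Hence a member of $\Pi$ with defect at most $\mu$ for $Y^{\mathrm g}$ yields a $(C_1+\sqrt{2\lambda})\sqrt\mu$-run for $Y^{\mathrm g}$. For large $C_2=C_2(\delta)$, Lemma 5.4 shows that whp no such run satisfies condition 3. So either $\Pi$ is empty or $V_\Pi(Y^{\mathrm g})\ge\mu$ whp. In the second case, Lemma 5.5 gives whp
$$V_\Pi(\bar Y)\ge\mu-C\mu^{7/6}\log^2(1/\mu)>0 .$$

Now take the vectors computed by the algorithm, together with $z=\bar Yu$ and $z^s=\bar Ym^s$. This transcript has defect zero for $\bar Y$, so it is not in $\Pi$. It satisfies conditions 1 and 2 by Lemmas 5.6 and 5.3. It therefore violates condition 3. ∎

## 6 Lower bound on the loss of accuracy

This section proves Theorem 1.6. We construct the joint law of $(x^*,G^0,G)$, beginning with $G$. The adversary then samples $G$ from its conditional law given $(x^*,G^0)$.

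### 6.1 The adversary

Let $y$ be uniform on $\{\pm1\}^n$ and let $G\sim\mathsf{SBM}_{d,\epsilon}(y)$. Independently, put each vertex in $B$ with probability $\nu=\mu/2$. Let $H$ be the subgraph induced outside $B$.

With $p=d/n$, let $\alpha=\operatorname{artanh}\epsilon$ and $\alpha'=\operatorname{artanh}(\epsilon p/(1-p))$. Set $J_{ij}=\alpha$ on edges, $J_{ij}=-\alpha'$ on non-edges, and $J_{ii}=0$. As a function of $y$, the likelihood of the pair $ij$ is proportional to $e^{J_{ij}y_iy_j}$. Define
$$a_i=\sum_{j\notin B}J_{ij}y_j,\qquad b_i=\sum_{j\in B}J_{ij}y_j,\qquad h_i=a_i+b_i,\qquad S_i=b_i/\sqrt\nu .$$

We have
$$J=(\alpha+\alpha')\sqrt d\,Y+\big(\alpha p-\alpha'(1-p)\big)(\mathbf 1\mathbf 1^\top-\mathrm{Id}),$$
and the last coefficient is $O(p\epsilon^3)=O(1/n)$. Let $I$ be the set of vertices of $H$ whose degree in $H$ is at most $40d$. By Lemma 4.2, whp $\|J_I\|\le K/2$ for a constant $K=K(\delta)$. If this bound fails, redefine $I=\emptyset$. In both cases $I$ is a function of $(B,H)$.

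The matrix $\Sigma=J_I+K\,\mathrm{Id}$ is positive definite on $\mathbb R^I$. Draw $\zeta\sim N(0,\Sigma)$ and put
$$\theta_i=a_i+Ky_i+\zeta_i\qquad(i\in I).$$

Fix a smooth, nonzero function $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$, and let $\psi(s)=\chi(s)-\chi(-s)$. For a parameter $L\ge1$, let
$$w_\infty(\theta)=\int_{-1}^1e^{s\theta-(\lambda^2+K)s^2/2}\,ds,\qquad w(\theta)=\tfrac12e^{-2L}\,w_\infty(\theta)\,(1-|\theta|/L)_+ .$$
Then $w$ is $C$-Lipschitz and $w(\theta)e^{|\theta|}\le1$. In this section the constants $C$ do not depend on $L$. Obtain $x$ from $y$ by flipping each $i\in I$ independently with probability
$$w(\theta_i)\,e^{-y_i\theta_i}\cdot e^{-y_ib_i}\chi(y_iS_i)\ \in[0,1]. \tag{6.1}$$

### 6.2 Proof of correctness

Let $\mathcal H$ be the $\sigma$-field generated by $B$, $H$, $\theta$ and the labels $y_j$ with $j\notin I$.

**Lemma 6.1.** One can define a uniform vector $x^*$ and a graph $G^0\sim\mathsf{SBM}_{d,\epsilon}(x^*)$ such that $G^0$ agrees with $G$ outside $B$ and $\mathbb E|x^*-x|_2^2=o(1)$.

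*Proof.* Given $B$, $H$ and the labels outside $I$, the law of $y_I$ is proportional to
$$\exp\big(\tfrac12y_I^\top J_Iy_I+\langle e,y_I\rangle\big),\qquad e_i=\sum_{j\notin B\cup I}J_{ij}y_j .$$
We have $\theta=e+\Sigma y_I+\zeta$. As a function of $y_I$, its density is proportional to $\exp(\langle\theta-e,y_I\rangle-\frac12y_I^\top\Sigma y_I)$. The quadratic terms cancel up to a constant. So, given $\mathcal H$, the $y_i$ with $i\in I$ are independent, with $\mathbb P(y_i=s\mid\mathcal H)\propto e^{s\theta_i}$.

Given $\mathcal H$ and $y$, the pairs between $I$ and $B$ still have their prior law. Hence the triples $(y_i,b_i,x_i)$ with $i\in I$ are independent given $\mathcal H$. Moreover,
$$\mathbb P(y_i=s,\ x_i=-s\mid\mathcal H)=\frac{w(\theta_i)}{2\cosh\theta_i}\,p_s,\qquad p_s=\mathbb E\big[e^{-sb_i}\chi(sS_i)\mid\mathcal H,\ y_i=s\big].$$

The number $p_s$ is the mean of a fixed Lipschitz function of $\sum_{j\in B}J_{ij}y_iy_j$. The law of each summand is determined by $y_iy_j$. So the sums for $s=1$ and $s=-1$ can be coupled to share all but $|\sum_{j\in B}y_j|$ terms each. Every term has absolute mean $O(\sqrt d/n)$. Thus
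$$\mathbb E|p_+-p_-|=O_\nu\big(\sqrt{d/n}\big)=o(1).$$

Define $x^*$ by keeping each flip independently with probability $\min(p_+,p_-)/p_{y_i}$. Then $\mathbb E|x^*-x|_2^2=o(1)$. Given $\mathcal H$, flips in the two directions are now equally likely, so $x^*$ and $y$ have the same conditional law. In particular $(B,H,x^*)$ is distributed as $(B,H,y)$. Complete $H$ to $G^0$ by drawing all pairs that meet $B$ afresh according to $x^*$. ∎

Whp $|B|\le0.6\mu n$. Otherwise the adversary does nothing, which changes expectations by $o(1)$.

The weight $w$ is chosen so that the flips shrink the conditional mean $\mathbb E[y_i\mid G,y_{-i}]=\tanh h_i$ by an almost fixed factor. Write $\Delta_i=y_i-x_i$.

**Lemma 6.2.** There is $c_L>0$, depending only on $\delta$ and $L$, such that with $\tau=c_L\sqrt\nu$, for all $i$,
$$\big\|\mathbb E[\Delta_i\mid G,y_{-i}]-\tau\tanh h_i\big\|_{L^2}\le C\tau/L+C\nu .$$

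*Proof.* *Averaging over $\zeta_i$ and $y_i$.* Let $g(a)=e^{-K/2}\,\mathbb E\,w(a+\sqrt KZ)$. The functions $g,g',g''$ are bounded by $C$. Since $\zeta_i\sim N(0,K)$, a Gaussian change of measure gives
$$\mathbb E_{\zeta}\big[w(\theta_i)e^{-y_i\theta_i}\big]=e^{-y_ia_i}g(a_i).$$
Given $(G,B,y_{-i})$, the label $y_i$ equals $s$ with probability $e^{sh_i}/(2\cosh h_i)$. By (6.1),
$$\mathbb E[\Delta_i\mid G,B,y_{-i}]=\mathbf 1_{i\in I}\,\frac{g(h_i-\sqrt\nu S_i)\,\psi(S_i)}{\cosh h_i}. \tag{6.2}$$
If $i\notin I$, then $i\in B$, or $\deg_G(i)>40d$, or the norm bound on $J_I$ failed. So $\mathbb P(i\notin I\mid G,y_{-i})$ has $L^2$-norm at most $\nu+C/\sqrt d+o(1)\le C\nu$. At this cost we may drop the indicator when averaging over $B$.

*Averaging over $B$.* Let $\sigma_i^2=\sum_jJ_{ij}^2$. Given $(G,y_{-i})$, the variable $S_i$ is a sum of independent terms, with mean $\sqrt\nu h_i$ and variance $(1-\nu)\sigma_i^2$. The third absolute central moments of the terms sum to at most $C\sigma_i^2/\sqrt{\nu d}$. Replace the terms by Gaussians, and then adjust the total variance. For a fixed smooth, compactly supported $F$ this gives
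$$\big|\mathbb E_BF(S_i)-\mathbb E_ZF(\sqrt\nu h_i+\lambda Z)\big|\le C_F\,r_i,\qquad r_i=\frac{\sigma_i^2}{\sqrt{\nu d}}+|(1-\nu)\sigma_i^2-\lambda^2|. \tag{6.3}$$
We have $\sigma_i^2=\alpha^2\deg_G(i)+O(d/n)$, so $\|\sigma_i^2-\lambda^2\|_{L^2}\le C/\sqrt d+o(1)$. Since $d\ge\mu^{-3}$, it follows that $\|r_i\|_{L^2}\le C\nu$.

Given $y_i$, the field $h_i$ is a sum of $n-1$ independent bounded terms whose means and second moments are $O(1/n)$. Hence $\mathbb Eh_i^4\le C$.

Let $\kappa_0=\mathbb E\,\psi'(\lambda Z)=\lambda^{-2}\,\mathbb E[\lambda Z\,\psi(\lambda Z)]>0$. As $\psi$ is odd, (6.3) yields
$$\mathbb E_B\psi(S_i)=\kappa_0\sqrt\nu\,h_i+O(\nu h_i^2+r_i),\qquad \mathbb E_B[S_i\psi(S_i)]=\lambda^2\kappa_0+O(\sqrt\nu|h_i|+r_i).$$
On the support of $\psi$ we have $g(h_i-\sqrt\nu S_i)=g(h_i)-\sqrt\nu S_ig'(h_i)+O(\nu)$. Substituting into (6.2), we find that up to an error of $L^2$-norm $C\nu$,
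$$\mathbb E[\Delta_i\mid G,y_{-i}]=\kappa_0\sqrt\nu\;\frac{h_ig(h_i)-\lambda^2g'(h_i)}{\cosh h_i}. \tag{6.4}$$

*The choice of $w$.* The function
$$g_\infty(h)=\mathbb E\,w_\infty(h+\sqrt KZ)=\int_{-1}^1e^{sh-\lambda^2s^2/2}\,ds$$
satisfies
$$hg_\infty(h)-\lambda^2g_\infty'(h)=\int_{-1}^1\partial_s\big(e^{sh-\lambda^2s^2/2}\big)\,ds=2e^{-\lambda^2/2}\sinh h .$$
Write $g=\frac12e^{-2L-K/2}g_L$. The cutoff changes $w_\infty(\theta)$ by at most $2e^{|\theta|}|\theta|/L$. Differentiating a Gaussian average inserts the factor $Z/\sqrt K$. Hence
$$|g_L(h)-g_\infty(h)|+|g_L'(h)-g_\infty'(h)|\le C(1+|h|)e^{|h|}/L.$$
With $c_L=\kappa_0e^{-2L-K/2-\lambda^2/2}$, the right side of (6.4) is therefore $\tau\tanh h_i+O(\tau(1+h_i^2)/L)$. ∎

Fix a deterministic estimator $\hat x=\hat x(G)$, scaled so that $|\hat x|_2\in\{0,1\}$. Put
$$R=\tfrac1n\langle\hat x,y\rangle,\qquad D=\tfrac1n\langle\hat x,\Delta\rangle.$$
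All bounds below are uniform in $\hat x$.

**Lemma 6.3.** $\mathbb ED^2\le C\nu$.

*Proof.* We average over the three sources of randomness in turn.

*Labels and flips.* Given $(\mathcal H,G)$, the $y_i$ with $i\in I$ are independent, with laws proportional to $e^{y_i(\theta_i+b_i)}$. So $D$ has conditional variance at most $4/n$. For $i\in I$,
$$\mathbb E[\Delta_i\mid\mathcal H,G]=\frac{w(\theta_i)\,\psi(S_i)}{\cosh(\theta_i+b_i)}=\omega(h_i+Ky_i+\zeta_i)\,\psi(S_i)+O(\sqrt\nu),$$
where $\omega=w/\cosh$. Here we used that $|b_i|\le\sqrt\nu$ whenever $\psi(S_i)\ne0$.

*The Gaussian vector.* The function $\omega$ is $C$-Lipschitz and $\|\Sigma\|\le2K$. By the Gaussian Poincaré inequality, averaging over $\zeta$ given $(G,y,B)$ costs $O(n^{-1/2})$ in $L^2$. Let $\omega_i=\mathbb E_Z\,\omega(h_i+Ky_i+\sqrt KZ)\in[0,1]$, which is a function of $(G,y)$. Adding the terms with $i\notin I$ costs at most $(\mathbb E|I^c|/n)^{1/2}\le C\sqrt\nu$. Thus
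$$\|D-D'\|_{L^2}\le C\sqrt\nu,\qquad D'=\frac1n\sum_{i=1}^n\hat x_i\,\omega_i\,\psi(S_i).$$

*The set $B$.* Given $(G,y)$, the Efron–Stein inequality bounds the variance of $D'$ by
$$\frac C{n^2}\sum_j\Big(\sum_i|\hat x_i||J_{ij}|\Big)^2\le\frac Cn\Big(\max_i\sum_j|J_{ij}|\Big)^2 .$$
The expectation of the right side is $O((d+\log n)^2/(dn))=o(1)$. By (6.3), $|\mathbb E_B\psi(S_i)|\le C(\sqrt\nu|h_i|+r_i)$. By Cauchy–Schwarz, $\mathbb E_BD'$ has $L^2$-norm at most $C\sqrt\nu$. ∎

*Proof of Theorem 1.6.* We have
$$\mathbb E[R(D-\tau R)]=\frac1n\sum_i\mathbb E\big[R\,\hat x_i(\Delta_i-\tau y_i)\big].$$
In the $i$-th term, replace $R$ by $R-\hat x_iy_i/n$. This costs $O(1/n)$ in total. The new factor is a function of $(G,y_{-i})$ and is at most $1$ in absolute value. So Lemma 6.2 and Cauchy–Schwarz bound the absolute value of the sum by $C\tau/L+C\nu$. With Lemma 6.3,
$$\mathbb E\,\mathrm{ov}(\hat x(G),x)^2=\mathbb E(R-D)^2\le(1-2\tau)\,\mathbb ER^2+C\tau/L+C\nu .$$

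Choose $L$ with $C/L\le a/3$. Then take $\mu$ so small that $\tau\le1/2$ and $C\nu\le a\tau/3$. By Lemma 6.1, for large $n$,
$$\mathbb E\,\mathrm{ov}(\hat x(G),x^*)^2\le(1-2\tau)\,\mathbb ER^2+a\tau .$$
This inequality extends to randomized estimators by averaging. Its right side is at most $(1-\tau)\max\{\mathbb ER^2,a\}$. Finally, $(y,G)$ has the law of $(x^*,G^0)$, so $\mathbb ER^2=\mathbb E\,\mathrm{ov}(\hat x(G^0),x^*)^2$. ∎

## A Appendix organization

Appendix B derives Theorem 1.5 from Theorem 5.1. Appendix C proves Theorem 1.4, and Appendix D proves Corollary 1.7. Appendices E and F contain the proofs of Lemmas 5.4 and 4.2.

## B Rounding

*Proof of Theorem 1.5.* We may assume that $\mu$ is small. By Theorem 5.1, whp there are a sign $\sigma$ and a variable $U'$ with the empirical law of $(\sigma x_i^*\hat m_i)_i$, coupled to $U$ so that $\mathbb E(U'-U)^2\le C\mu$. Hence
$$\mathrm{ov}(\hat m,x^*)=\frac{|\mathbb EU'|}{(\mathbb EU'^2)^{1/2}}\ge\frac{q-C\sqrt\mu}{\sqrt q+C\sqrt\mu}\ge\sqrt q-C'\sqrt\mu .$$

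Let $s=\mu^{1/5}$ and $\varphi(u)=\mathrm{clip}(u/s)$. Draw independent signs $\hat x_i$ with means $\varphi(\hat m_i)$. Whp $\frac\sigma n\langle\hat x,x^*\rangle=\mathbb E\varphi(U')+o(1)$.

The density $p$ of $U$ is smooth near $0$, so
$$\Psi-\mathbb E\varphi(U)=\int_0^s(1-u/s)\,(p(u)-p(-u))\,du\le Cs^2 .$$
If $|U|>2s$ and $|U'-U|\le s$, then $\varphi(U')=\varphi(U)$. Therefore
$$\mathbb E|\varphi(U')-\varphi(U)|\le\frac1s\,\mathbb E\big[|U'-U|\,\mathbf 1_{|U|\le2s}\big]+2\,\mathbb P(|U'-U|>s)\le C\sqrt{\mu/s}+C\mu/s^2 .$$
All three error terms are $O(\mu^{2/5})$. ∎

## C Reaching the optimal accuracy for all degrees

We use two known results for constant degree.

**Fact C.1 ([HHM+26, Theorem 1.1]).** For every $d>1$, $\epsilon\in[0,1]$ and $\xi>0$ there are $\eta>0$ and a nearly-linear-time estimator $\hat x\in\{\pm1\}^n$ with the following property. For uniform labels, the minimum of $\mathrm{ov}(\hat x(G'),x^*)$ over all $G'$ within $\eta n$ edge changes of $G^0$ has expectation at least $\mathrm{OPT}_d-\xi-o(1)$.

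**Fact C.2 ([MNS16, YP24]).** Broadcast a uniform sign down a Poisson$(d)$ Galton–Watson tree, with correlation $\epsilon$ along each edge. Let $M_t$ be the posterior mean of the root label given the first $t$ levels of the tree and the labels at depth $t$. Then $\mathrm{OPT}_d=\inf_t\mathbb E|M_t|$. (For $\epsilon=1$, both sides are the survival probability.)

Each $\mathbb E|M_t|$ is continuous in $(d,\epsilon)$, so $\mathrm{OPT}_d$ is upper semicontinuous in $d$.

Fact C.2 also gives the bound quoted in Section 1.1. Let $X_t$ be the sum of the labels at depth $t$, divided by $(\epsilon d)^t$. Its conditional mean given the root is the root label, and $\mathbb EX_t^2=1+\lambda^{-2}\mathbb EX_{t-1}^2\le(1+\delta)/\delta$. By Cauchy–Schwarz, $\mathbb E|M_t|\ge\mathbb EM_t^2\ge\delta/(1+\delta)$.

The pruning procedure in the next lemma is from [DdHS23].

**Lemma C.3.** Let $\Lambda>0$ and let $G$ be a $\mu$-corruption of $G^0$. While some vertex has degree above $2\Lambda$, isolate it and a uniformly random neighbor of it. The final graph differs from $G^0$ in at most $(7\Lambda\mu+30d^2/\Lambda)n$ edges in expectation.

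*Proof.* Let $N$ be the sum of the degrees in $G^0$ that exceed $\Lambda$. Each degree has second moment at most $6d^2$, so $\mathbb EN\le6d^2n/\Lambda$. Let $B_0$ consist of the corrupted vertices and those of degree above $\Lambda$ in $G^0$. Then $|B_0|\le\mu n+N/\Lambda$.

If the selected vertex is outside $B_0$, more than half of its current neighbors are corrupted. So each round isolates a new vertex of $B_0$ with probability at least $1/2$. In expectation, the procedure therefore isolates at most $4|B_0|$ vertices.

At most $2\Lambda\mu n$ spurious edges remain. Every missing edge meets a vertex that was corrupted or isolated by the procedure. In expectation there are at most $\Lambda(\mu n+4|B_0|)+N$ such edges. The total is at most $7\Lambda\mu n+5N$. ∎

*Proof of Theorem 1.4.* Choose $\mu_1$ with $C\mu_1^{2/5}\le\xi/2$, where $C$ is from Theorem 1.5. There is $d_0\ge\mu_1^{-7}$ such that $\mathrm{OPT}_d\le\Psi+\xi/2$ for all $d\ge d_0$. Otherwise a slowly diverging sequence of degrees would contradict Lemma D.1. So Theorem 1.5 settles both $d\ge d_0$ and diverging $d$.

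For each $d_1\in[\lambda^2,d_0]$, let $\eta(d_1)$ be given by Fact C.1 with bias $\lambda/\sqrt{d_1}$ and accuracy $\xi/3$. For all $d$ in a neighborhood of $d_1$:

- $\mathrm{OPT}_d\le\mathrm{OPT}_{d_1}+\xi/3$;
- the two block models can be coupled, with the same labels, to differ whp in at most $\eta(d_1)n/3$ edges.

Finitely many such neighborhoods cover $[\lambda^2,d_0]$. Let $\eta_0$ be the least of their values $\eta(d_1)$. Choose $\Lambda$, and then $\mu_0\le\mu_1$, so that $7\Lambda\mu_0+30d_0^2/\Lambda\le\xi\eta_0/9$.

The algorithm permutes the vertices at random, prunes as in Lemma C.3, and runs the estimator for a point $d_1$ whose neighborhood contains $d$. By Markov's inequality, pruning leaves more than $\eta_0n/3$ changed edges with probability at most $\xi/3$. Passing from balanced to uniform labels changes $o(n)$ edges, by Fact 4.1. The total loss is at most $\xi+o(1)$. ∎

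## D The optimum without corruptions

**Lemma D.1.** Let $d\to\infty$ with $d=o(n)$, and let $x^*$ be uniform. Every estimator satisfies $\mathbb E\,\mathrm{ov}(\hat x(G^0),x^*)^2\le q+o(1)$. If $\hat x\in\{\pm1\}^n$, the bound improves to $\Psi^2+o(1)$.

*Proof.* Scale so that $|\hat x|_2=1$. The left side equals $n^{-2}\,\mathbb E\langle\hat x\hat x^\top,\hat X\rangle$. Cauchy–Schwarz and Fact 4.5 give the first bound.

For the second, run Algorithm 5.2 on $G^0$ with a small parameter $\mu$. By Theorem 5.1 and Fact 4.5,
$$n^{-2}\,\mathbb E\|\hat m\hat m^\top-\hat X\|_F^2=\mathbb E|\hat m|_2^4-2n^{-2}\,\mathbb E\langle\hat m,x^*\rangle^2+q^2+o(1)\le C\sqrt\mu .$$
So for sign vectors the left side is at most $\mathbb E|\hat m|_1^2+C\mu^{1/4}$. This is at most $\Psi^2+C'\mu^{1/4}$, because $\mathbb E|U|=\Psi$. Now let $\mu\to0$. ∎

*Proof of Corollary 1.7.* Theorem 1.5 gives the algorithms. For the impossibility, apply Theorem 1.6 with $a=q$ or $a=\Psi^2$, followed by Lemma D.1 and Jensen's inequality. The adversary of Section 6 uses at most $0.6\mu n$ vertices. It can therefore first convert balanced labels to uniform ones by Fact 4.1. ∎

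## E Approximate runs in the Gaussian model

Conjugating $Y^{\mathrm g}$ by a diagonal sign matrix changes $x^*$ and maps runs to runs with the same value of $\mathcal W$. So it suffices to prove Lemma 5.4 for uniform $x^*$. Let $m_\star$ be given by Fact 4.6, with $\iota\to0$ slowly. Write $\mathrm{dist}(m)=\min_\pm|m\mp m_\star|_2$.

**Lemma E.1.** For every $\iota'>0$ and every large enough fixed $k$, the iterate of Fact 4.4 satisfies $\mathrm{dist}(m^k)\le\iota'$ whp. Consequently $\mathcal W(m_\star)\to0$ in probability.

*Proof.* By Fact 4.4, both $|m^k|_2^2$ and $\frac1n\langle m^k,x^*\rangle$ tend to $q_k$ in probability. The matrix $m^km^{k\top}$ is a function of $Y^{\mathrm g}$. Hence
$$0\le n^{-2}\|m^km^{k\top}-\hat X\|_F^2=n^{-2}\|\hat X\|_F^2-q_k^2+o_P(1).$$
As $q_k\to q$, this gives $n^{-2}\|\hat X\|_F^2\ge q^2-o_P(1)$. Its expectation tends to $q^2$ by Fact 4.5, so it converges to $q^2$ in probability. Therefore
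$$n^{-2}\|m^km^{k\top}-m_\star m_\star^\top\|_F^2=q^2-q_k^2+o_P(1).$$
If $\langle a,b\rangle\ge0$, then $\|aa^\top-bb^\top\|_F^2\ge\frac12\|a-b\|^2\|a+b\|^2\ge\frac12\|a-b\|^2\|a\|^2$. Thus
$$\mathrm{dist}(m^k)^2\le2(q^2-q_k^2)/q_k+o_P(1).$$
The last claim follows from $\mathcal W(m_\star)\le\mathcal W(m^k)+\mathrm{dist}(m^k)$ and Fact 4.4, on letting $k\to\infty$. ∎

*Proof of Lemma 5.4.* *Exact proximal steps contract.* Whp $\|Y^{\mathrm g}\|\le K_0$, and then $\eta\|\nabla^2f\|\le1/2$ on the cube. An exact step with $s\ge k$ is
$$m^+=\mathrm{prox}(m-\eta\nabla f(m)).$$
This map is odd, is $\frac32$-Lipschitz, and fixes $m_\star$.

Let $\Omega(m)=\frac12\|m\|^2-\eta f(m)$. Its Bregman divergence $\mathcal D(a,b)=\Omega(a)-\Omega(b)-\langle\nabla\Omega(b),a-b\rangle$ lies between $\frac14\|a-b\|^2$ and $\frac34\|a-b\|^2$. The step can be written as $\nabla\Omega(m)=\nabla\Omega(m^+)+\eta\nabla\mathcal F(m^+)$. Expanding the divergences gives
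$$\mathcal D(m_\star,m)=\mathcal D(m_\star,m^+)+\mathcal D(m^+,m)+\eta\langle\nabla\mathcal F(m^+),m^+-m_\star\rangle .$$
If $|m^+-m_\star|_2\le r$, then by Fact 4.6 the last term is at least $\eta t\|m^+-m_\star\|^2$. In that case $\mathcal D(m_\star,m)\ge(1+\eta t)\,\mathcal D(m_\star,m^+)$.

Choose $\ell$ with $3(1+\eta t)^{-\ell}\le1/4$, and let $r_0=(2/3)^\ell r$. If $\mathrm{dist}(m)\le r_0$, the next $\ell$ exact iterates stay within $r$ of the same point $\pm m_\star$. These $\ell$ steps therefore at least halve $\mathrm{dist}$.

*Every run enters this neighborhood.* By Lemma E.1, choose $k$ so that whp the exact $k$-th AMP iterate has $\mathrm{dist}\le r_0/2$. By Fact 4.3, the condition $\mathcal E_{Y^{\mathrm g}}(u)>0$ forces $u/|u|_2$ to lie within $C\sqrt\kappa$ of $\pm v$.

An AMP step is odd and $C$-Lipschitz in the pair $(m^s,m^{s-1})$ when both vectors have $|\cdot|_2\le1$. So the $k$-th iterate of any $\rho$-run is within $C^{k+1}(\sqrt\kappa+\rho)$ of the exact iterate or of its negative. Choose $\kappa$ and $\rho_0$ so that this is at most $r_0/2$.

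*Every run stays there.* A block of $\ell$ approximate proximal steps ends within $2(3/2)^\ell\rho=:C'\rho$ of the corresponding exact block. Decrease $\rho_0$ so that $C'\rho_0\le r_0/2$. By induction on $j$, we have $\mathrm{dist}(m^{k+j\ell})\le r_0$ and
$$\mathrm{dist}(m^{k+(j+1)\ell})\le\tfrac12\,\mathrm{dist}(m^{k+j\ell})+C'\rho .$$
Thus $\mathrm{dist}(m^T)\le2^{-N}r_0+2C'\rho$. By Lemma E.1, whp $\mathcal W(m_\star)\le\rho$, and the lemma follows. ∎

## F Spectral bound after degree pruning

**Fact F.1 ([LLV17, Theorem 1.1]).** Let $A$ be the adjacency matrix of a graph with independent edges, each of probability at most $\bar d/n$. The following holds with probability at least $1-1/n$. If $A'$ arises by deleting the edges at any set of at most $10n/\bar d$ vertices, and $A'$ has maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt{\bar d}+\sqrt{d'})$ for an absolute constant $C$.

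*Proof of Lemma 4.2.* Degrees refer to the subgraph induced on $V$. Each has mean and variance at most $2d$. We have
$$(\deg i-20d)_+\le(\deg i-\mathbb E\deg i)^2/(72d),$$
so the sum $N=\sum_{i\in V}(\deg i-20d)_+$ has mean at most $n/36$. One edge changes $N$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}N\le4nd=o(n^2)$. Thus $N\le n$ whp.

It follows that the degrees in $V\setminus V'$ sum to at most $2N\le2n$, and that $|V\setminus V'|\le n/(20d)$. The entries of $Y^0_V-Y^0_{V'}$ then have total absolute value at most $2(2n+n/20)/\sqrt d\le5n/\sqrt d$.

Apply Fact F.1 to the induced subgraph with $\bar d=2d$ and $d'\le40d$, and restrict to $V'\times V'$. This gives $\|(Y^0-\mathbb EY^0)_{V'}\|\le C$. Finally, $\mathbb EY^0=\frac\lambda n(x^*x^{*\top}-\mathrm{Id})$ has norm at most $\lambda$. ∎
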